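# Cooperative binding matches the most reliable postsynaptic density to the active zone in a thin, unsaturated synaptic cleft

Claude

*Autonomous unpublished manuscript*

## Abstract

A vesicle released at a random point of the active zone (AZ) generates a current that varies from trial to trial. Taflia and Holcman found numerically that, in a circular synapse, the coefficient of variation (CV) of this current is smallest when the postsynaptic density (PSD) is about as large as the AZ. They attributed the optimum to cooperative binding and expected it to persist in other geometries.

We minimize the CV over all arrangements of the receptors, for Lipschitz clefts and active zones of any shape. The model is three-dimensional Brownian motion with irreversible binding, in the limit of a thin cleft, a low dose and weak glutamate depletion. When a channel needs $k\ge2$ molecules to open, the optimal limiting arrangement is unique and lies inside the AZ. When the number of open channels tends to infinity slowly enough, it converges to the equilibrium measure of the $k$-th power of the Green function. The support of this measure is exactly the AZ, and its energy gives the minimal CV. For $k=1$, arrangements with vanishing CV and non-negligible current avoid the interior of the AZ instead.

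We also treat a deterministic compartment model with saturation and arbitrary depletion. For $k\ge2$ and a cleft without bottlenecks, a PSD equal to the AZ can still remove all dependence on the release site, up to the inflection point of the dose-response curve.

## Introduction

At an excitatory synapse, vesicles fuse within the active zone, and glutamate diffuses across a narrow cleft to the AMPA receptors of the postsynaptic density. Each receptor has four binding sites and conducts only when at least two are occupied. The sizes of the AZ and of the PSD vary widely between synapses but are tightly correlated [2]. Release sites and receptors are also aligned on smaller scales [3]. It is natural to ask what this matching does for transmission.

Simulations have identified the release location as an important source of variability [4,5,6] and have shown that clustering the receptors changes the current [7]. Competition for saturable receptors has been analyzed for a prescribed receptor distribution [8]. The closest work is that of Taflia and Holcman [1], who varied the radius of a uniform circular PSD and found a minimum of the CV, for instance at 120 nm for an AZ of radius 100 nm. They related this minimum to multiple binding and suggested that the relation between the two regions is not special to disks. Their evidence comes from simulations and from a formula in which the release point enters only through the total binding probability. To our knowledge, the most reliable arrangement of cooperative receptors has not been determined in any geometry.

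We determine it here for a thin, unsaturated cleft with irreversible binding and weak depletion. No shape or density is imposed on the PSD. The starting point is that $k$ molecules must reach the *same* receptor, so the current is a potential for the kernel $G^k$, where $G$ is the Green function of the cleft. For $k\ge2$ this kernel is subharmonic and not harmonic away from its pole. As a result, a receptor outside the AZ can be replaced by less than one receptor's worth of density inside it, while a gap inside the AZ always leaves a dependence on the release site. These two facts force the optimal PSD to coincide with the AZ as the number of open channels grows (Theorem 1).

In the same regime, we show that this conclusion is reversed without cooperativity, and that maximal and reliable currents are incompatible (Theorem 2). Finally, in a compartment model, we show that a matched PSD can make the current independent of the release site at finite dose and with any amount of depletion (Theorem 3).

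## Method: Theoretical model

### Diffusion and binding in the cleft.

The cleft is $\Omega\times(0,h)$, where $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain whose diameter is the unit of length. We call a subset of $\Omega$ *regular* if it is a nonempty finite union of closures of Lipschitz domains. The AZ is a regular set $A$, which may have holes or several components. The release site $x$ has a law $\nu$ on $A$ with a bounded, strictly positive density. We write $\nu(f)=\int f\,d\nu$.

A vesicle releases $N$ molecules at $(x,h)$. They follow independent Brownian paths with diffusion constant $D$, are reflected by the two membranes, and are lost at $\partial\Omega\times(0,h)$.

The postsynaptic membrane carries $n$ receptors, which are disjoint closed disks $\Gamma_j\subset\Omega$ of radius $a$ and centers $y_j$. A receptor is partially absorbing, with reactivity $\kappa$, until it holds $q$ molecules. It is reflecting afterwards. These are the rules of the Brownian simulations in [1]. Precisely, a molecule on $\Gamma_j$ makes binding *attempts* at rate $\kappa$ per unit of boundary local time (the occupation density at height $0$). It is captured at its first attempt on a receptor that is not full.

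If receptor $j$ finally holds $S_j$ molecules, the current is proportional to
$$I=\sum_{j=1}^n\gamma_{S_j},\qquad \gamma_0=\dots=\gamma_{k-1}=0<\gamma_k\le\dots\le\gamma_q .$$
For AMPA receptors, $q=4$, $k=2$ and $(\gamma_2,\gamma_3,\gamma_4)=(4,10,13)$ pS [1]. We choose units in which $\gamma_k=1$. Brackets denote the average over the release site, the paths and the attempts, and $\mathrm{CV}^2=\operatorname{Var}I/\langle I\rangle^2$.

A *layout* is a choice of the $n$ disks. We identify it with the probability measure $\mu=n^{-1}\sum_j\delta_{y_j}$. Layouts converge in the weak topology on $\overline\Omega$, and the PSD of a limiting layout is its support.

### The thin unsaturated regime.

Set
$$\varepsilon=\frac{\kappa\pi a^2}{Dh},\qquad \lambda=N\varepsilon,\qquad m=\frac{n\lambda^k}{k!},\qquad r_0=a\sqrt n,\qquad \eta=\frac{\kappa r_0}{D}+n\varepsilon\Big(1+\log\frac1{r_0}\Big).$$
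The dose $\lambda$ sets the number of attempts per receptor, and $m$ sets the number of open channels. The quantity $\eta$ measures depletion: it bounds the probability that a molecule that has made one attempt would go on to make another. Our small parameter is
$$\delta=\lambda+N^{-1}+(\eta+h+r_0+n^{-1})^{1/2}.$$

We keep $\Omega$, $A$, $\nu$ and the conductances fixed, and consider sequences of synapses with $\delta\to0$. For any given $m$, one can make $\delta$ arbitrarily small. It suffices to take $n$ large, then $h$ and $a$ small, and finally $N$ large at fixed $\lambda$.

### The first two moments of the current.

Let $G$ be the Dirichlet Green function of $-\Delta$ in $\Omega$, with $G=0$ when a variable is on $\partial\Omega$. Define
$$K(x,y)=G(x,y)^k,\qquad K\mu(x)=\int K(x,y)\,\mu(dy),\qquad \mathcal E(\mu)=\int K\mu\,d\mu .$$

**Proposition 1.** *There is a constant $C$, depending only on $\Omega$, $\nu$ and the conductances, such that for $\delta\le1$ and every layout $\mu$,*
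$$\big|\langle I\rangle-m\,\nu(K\mu)\big|\le Cm\delta,\qquad \big|\langle I^2\rangle-m^2\nu\big((K\mu)^2\big)-m\,\nu(K\mu)\big|\le C(m+m^2)\delta .$$

These bounds include tightly clustered layouts and layouts close to the rim. This uniformity allows us to optimize the particle system itself. The resulting approximation of $\mathrm{CV}^2$ is
$$\Phi_m(\mu)=\frac{\operatorname{Var}_\nu(K\mu)}{\nu(K\mu)^2}+\frac1{m\,\nu(K\mu)},\tag{1}$$
with $\Phi_m(\mu)=\infty$ when $\nu(K\mu)=0$. The first term is due to the release site and the second to the randomness of binding.

## Results for the optimal receptor layout

### The equilibrium layout.

Let $W$ be the infimum of $\mathcal E(\mu)$ over probability measures on $A$.

**Proposition 2.** *For every $k\ge1$, the infimum is attained by a unique measure $\mu_A$. It satisfies $K\mu_A=W$ on $A$ and $K\mu_A\le W$ everywhere. If $k\ge2$, then:*

*(a) The support of $\mu_A$ is $A$, and $K\mu_A<W$ outside $A$.*

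*(b) There is no neighborhood of a point of $\partial A$ in which $\mu_A$ has a bounded density.*

*(c) If $\Omega$ is simply connected and $f$ maps it conformally onto the unit disk, then on $A$*
$$\mu_A(dy)\ \ge\ \frac{(4\pi)^{k-1}W}{k!\,\zeta(k)}\;\frac{4|f'(y)|^2}{(1-|f(y)|^2)^2}\,dy,$$
*where $\zeta$ is the Riemann zeta function.*

The measure $\mu_A$ depends only on $\Omega$, $A$ and $k$. It does not depend on how release is distributed within the AZ, or on the higher conductance levels.

### The most reliable PSD.

We call a sequence of layouts *optimal* if its CV is $1+o(1)$ times the infimum over all layouts with the same parameters.

**Theorem 1.** *Let $k\ge2$ and $\delta\to0$.*

*(i) For each $m_0\in(0,\infty)$, the functional $\Phi_{m_0}$ has a unique minimizer $\mu_{m_0}$ among probability measures on $\overline\Omega$, and its support is contained in $A$. If $m\to m_0$, every optimal sequence of layouts converges to $\mu_{m_0}$.*

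*(ii) As $m_0\to\infty$, $\mu_{m_0}$ converges to $\mu_A$, and its support converges to $A$ in the Hausdorff distance.*

*(iii) If $m\to\infty$ and $m^2\delta\to0$, every optimal sequence of layouts converges to $\mu_A$, and*
$$\inf_{\text{layouts}}\mathrm{CV}^2=(1+o(1))\,\frac{k!}{n\lambda^kW}.$$

### The role of cooperativity.

We call a sequence of layouts *reliable* if $\mathrm{CV}\to0$ and $\liminf\langle I\rangle/m>0$. The second condition only excludes sequences in which almost all receptors move to the rim. The next result places no restriction on the growth of $m$.

**Theorem 2.** *Let $\delta\to0$ and $m\to\infty$. Reliable sequences exist for every $k\ge1$. Consider one, and let $\mu$ be any of its limit points.*

*(i) If $k=1$, then $\mu$ gives no mass to the interior of $A$. If $k\ge2$, the support of $\mu$ contains $A$.*

*(ii) If $k\ge2$, then $\limsup\langle I\rangle/m\le W$. Moreover, $\langle I\rangle/m\to W$ if and only if the layouts converge to $\mu_A$.*

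*(iii) If $k\ge2$, the supremum of $\langle I\rangle/m$ over all layouts tends to $\max K\nu$, which is strictly larger than $W$.*

Part (iii) proves, in this regime and for every geometry, the incompatibility between maximal and reliable currents observed in [1].

### Saturation and depletion.

To treat finite doses, we divide the cleft into a finite connected graph $V$ of well-mixed compartments, some of which leak to the exterior. Diffusion is described by a symmetric positive definite matrix $L$. For $x\neq x'$, the exchange rate is $-L(x,x')\ge0$, and the row sums of $L$ are the nonnegative leak rates. We assume that there is *no bottleneck*: after any one compartment is removed, each of the others is still connected to the exterior. Every finite connected part of the square grid with absorbing boundary has this property.

Let $\rho(y)\ge0$ be the amount of receptor in compartment $y$. Under mass-action kinetics with unit binding rate, a receptor exposed to a time-integrated concentration $u$ holds $Z_u=\min(\mathrm{Poisson}(u),q)$ molecules. Put $b(u)=\mathbb E Z_u$ and $g(u)=\mathbb E\gamma_{Z_u}$. Suppose an amount $\lambda$ is released in compartment $x$. Integrating the balance of glutamate over time gives the doses $u_x$ and the current:
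$$Lu_x+\rho\,b(u_x)=\lambda\mathbf 1_x,\qquad I_\rho(x)=\sum_y\rho(y)\,g(u_x(y)).\tag{2}$$

For $k\ge2$, $g''$ is positive just to the right of $0$. Let $u_*$ be its first positive zero.

**Theorem 3.** *Let $k\ge2$, let $V$ have no bottleneck, and let $A\subset V$ be nonempty. Assume that $0<\lambda L^{-1}(y,y)\le u_*$ for all $y\in A$. Then for every $T>0$ there is a distribution $\rho$ of total mass $T$, with support exactly $A$, such that $I_\rho$ is constant on $A$. No nonzero $\rho$ supported on a proper subset of $A$ makes $I_\rho$ constant on $A$.*

*Conversely, suppose $g''(u_0)<0$. Then there are clefts without bottleneck, with $A=V$ and $\max_y\lambda L^{-1}(y,y)$ arbitrarily close to $u_0$, in which no $\rho$ of sufficiently small positive mass makes $I_\rho$ constant.*

For the AMPA conductances, $g''(u)$ is a positive multiple of $e^{-u}(8+4u-3u^2-u^3)$. Thus $u_*\approx1.78$, and this threshold cannot be raised. At this dose a receptor opens with probability about $0.53$.

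## Discussion

In a thin unsaturated cleft, minimizing the CV of a sufficiently large current selects a PSD with the size, position and shape of the AZ. The mechanism is the requirement that two or more molecules bind the same receptor. This supports the role given to cooperativity in [1]. At low dose, however, the relevant nonlinearity is the opening threshold, since the higher conductance levels drop out.

The optimal layout has two further features. First, if release is confined to several separate domains, there is one receptor domain opposite each of them, as in the nanocolumns of [3]. Second, the density is unbounded at the edge of the AZ, and a peripheral enrichment of AMPA receptors has been reported [9]. This edge effect may also be why the best *uniform* disk in [1] is slightly larger than the AZ. These comparisons are only qualitative.

Theorems 1 and 2 are asymptotic, whereas real synapses operate at doses of order one. Theorem 3 covers doses up to $u_*$, but it concerns the mean current of a compartment model and does not assert optimality. We do not know how far the condition $m^2\delta\to0$ in Theorem 1(iii) can be relaxed. Unbinding, desensitization and fluctuations of the vesicle content are not included.

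## Appendix

### Outline of the proofs

Section A.1 estimates the moments by counting groups of molecules that reach a common receptor. Section A.2 develops the potential theory of $K$, and A.3 deduces Proposition 2. Section A.4 minimizes (1), A.5 proves Theorems 1 and 2, and A.6 proves Theorem 3.

The arguments of A.2 adapt the classical methods of Gauss and Frostman, and the use of subharmonicity to identify the support is familiar for Riesz kernels [10]. Dellacherie et al. [11] proved that powers of the planar Green function are themselves Green kernels of Markov processes. We prove directly the special case of the maximum principle that we need. Without depletion, the existence statement in Theorem 3 corresponds to a result of [12] on convex functions of potential matrices. The fixed-point map in A.6 is that of Nash [13].

We write $|\beta|$ for the mass of a positive measure $\beta$. Comparison with disks gives
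$$\frac1{2\pi}\log\frac{\operatorname{dist}(x,\partial\Omega)}{|x-y|}\le G(x,y)\le\frac1{2\pi}\log\frac1{|x-y|}.\tag{3}$$
Hence $G(\cdot,y)$ is bounded in every $L^p(\nu)$ with $p<\infty$, uniformly in $y$. Since $G$ is continuous off the diagonal, the map $y\mapsto K(\cdot,y)$ is continuous from $\overline\Omega$ to $L^2(\nu)$. It follows that
$$\mu_i\to\mu\text{ weakly}\quad\Longrightarrow\quad K\mu_i\to K\mu\text{ in }L^2(\nu).\tag{4}$$
We also use the bound $|\nabla G(x,y)|\le C/|x-y|$ for $x,y$ in a compact subset of $\Omega$.

### A.1 Proof of Proposition 1

Let every molecule continue its path and its attempts as if it were never captured. Given the release site $x$, these *free* paths are independent. Put
$$G_j=G(x,y_j),\qquad M_p=\frac1n\sum_jG_j^p .$$
Then $M_k=K\mu$. Every moment of $M_p$ under $\nu$ is bounded uniformly in the layout.

**One molecule.** Let $p_t$ be the Dirichlet heat kernel of $\Omega$ and $Q_t$ the Neumann heat kernel of $(0,h)$. Jacobi's product formula gives $hQ_t(h,0)=\theta(t/h^2)$, where
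$$\theta(s)=1+2\sum_{l\ge1}(-1)^le^{-l^2\pi^2s}=\prod_{l\ge1}(1-e^{-2l\pi^2s})(1-e^{-(2l-1)\pi^2s})^2 .$$
Thus $0<\theta<1$, and $1-\theta$ is integrable. The mean number of attempts of a free molecule on $\Gamma_j$ is
$$d_j=\frac{\varepsilon}{\pi a^2}\int_{\Gamma_j}\int_0^\infty p_t(x,y)\,\theta(t/h^2)\,dt\,dy .$$
The average of $G(x,\cdot)$ over $\Gamma_j$ is at most $G_j$, and equals $G_j$ when $x\notin\Gamma_j$. Using (3) and $\int p_t(x,y)\,dx\le1$, we obtain
$$d_j\le\varepsilon G_j,\qquad \nu(G_j-d_j/\varepsilon)\le C(a+h^2).\tag{5}$$

The method of images gives $Q_t(0,0)\le h^{-1}+(\pi t)^{-1/2}$. So a free molecule starting at $(z,0)$ makes on average at most
$$\frac\kappa D\int_{\bigcup_j\Gamma_j}\Big(\frac1{2\pi h}\log\frac1{|z-y|}+\frac1{2\pi|z-y|}\Big)dy\le\eta$$
attempts. For the last inequality, replace $\bigcup_j\Gamma_j$ by the disk of equal area $\pi r_0^2$ centered at $z$.

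Let $\varepsilon P_j$ be the probability that a molecule makes an attempt and that its first one is on $\Gamma_j$. Then $0\le \varepsilon P_j\le d_j$. The sum $\sum_j(d_j-\varepsilon P_j)$ is the mean number of attempts that are followed by another. By the strong Markov property it is at most $\eta\sum_jd_j$. Together with (5), this gives
$$\frac1n\sum_j\nu(G_j-P_j)\le C\delta^2.$$
Put $\underline M=n^{-1}\sum_jP_j^k\le M_k$. Since $G_j^k-P_j^k\le kG_j^{k-1/2}(G_j-P_j)^{1/2}$, the Cauchy–Schwarz inequality in $(j,x)$ yields
$$\nu\big((M_k-\underline M)(1+M_k)\big)\le C\delta .\tag{6}$$

**Upper bounds.** Let $J$ and $J'$ count the receptors with $S_j\ge k$ and $S_j\ge k+1$ respectively. Then $J\le I\le J+\gamma_qJ'$ and $I^2\le J^2+CJJ'$.

If $S_j\ge k$, some $k$ free molecules all make an attempt on $\Gamma_j$. For two different receptors these groups can be chosen disjoint, because a molecule binds only once. Union bounds and (5) give, conditionally on $x$,
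$$\langle J\rangle_x\le mM_k,\qquad\langle J(J-1)\rangle_x\le m^2M_k^2,$$
$$\langle J'\rangle_x\le m\lambda M_{k+1},\qquad\langle JJ'\rangle_x\le m\lambda M_{k+1}(1+mM_k).$$
Integration against $\nu$ gives the two upper bounds.

**Lower bounds.** Let $X_j$ be the number of molecules whose first attempt is on $\Gamma_j$. Each of them either binds there or finds that receptor full. Hence $S_j\ge\min(X_j,q)$, and $I\ge J_0:=\#\{j:X_j=k\}$. Given $x$, the $X_j$ are multinomial. For $i\ne j$, Bernoulli's inequality gives
$$\Pr{}_x(X_j=k)\ge\frac{(\lambda P_j)^k}{k!}\Big(1-\frac{k^2}N-\lambda G_j\Big),$$
$$\Pr{}_x(X_i=X_j=k)\ge\frac{(\lambda P_i)^k(\lambda P_j)^k}{(k!)^2}\Big(1-\frac{4k^2}N-\lambda G_i-\lambda G_j\Big).$$
With $R=M_k/N+\lambda M_{k+1}$, summation gives
$$\langle J_0\rangle_x\ge m\underline M-CmR,\qquad\langle J_0(J_0-1)\rangle_x\ge m^2\underline M^2-\frac{m^2M_{2k}}n-Cm^2M_kR .$$
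Integrating against $\nu$ and using (6) completes the proof. ∎

### A.2 Potential theory for the kernel $G^k$

Potentials of positive measures are lower semicontinuous, and $\mathcal E$ is weakly lower semicontinuous on positive measures.

**Lemma 1.** *Let $\Lambda$ be regular, $x\in\Lambda$, and $\mu$ a finite positive measure on $\overline\Omega$. The average of $K\mu$ over $\Lambda\cap B(x,r)$ tends to $K\mu(x)$ as $r\to0$. Consequently, an inequality between two potentials, or between a potential and a continuous function, that holds almost everywhere on $\Lambda$ holds everywhere on $\Lambda$.*

*Proof.* If $K\mu(x)=\infty$, use lower semicontinuity. Otherwise $\mu(\{x\})=0$. By regularity, $\Lambda\cap B(x,r)$ has area at least $cr^2$ for small $r$.

The average of $K(\cdot,y)$ over this set is at most $C\log^k(2/|x-y|)$. For $|x-y|\ge2r$ this follows pointwise from (3). For $|x-y|<2r$ it follows by integrating the upper bound in (3), raised to the power $k$, over $B(y,3r)$. By the lower bound in (3), $\log^k(2/|x-y|)\le C_x(1+K(x,y))$, so dominated convergence applies. ∎

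**Lemma 2.** *Let $\sigma\neq0$ be a difference of two positive measures of finite energy with compact support in $\Omega$. Then $\mathcal E(\sigma)>0$.*

*Proof.* Write $G(x,y)=\int_0^\infty\int_\Omega p_{t/2}(x,z)p_{t/2}(y,z)\,dz\,dt$ in each of the $k$ factors. This gives
$$\mathcal E(\sigma)=\int\Big(\int\prod_{i=1}^kp_{t_i/2}(x,z_i)\,\sigma(dx)\Big)^2\prod_{i=1}^k dz_i\,dt_i .$$
The same identity for positive measures, together with the Cauchy–Schwarz inequality, justifies the use of Fubini's theorem.

If $\mathcal E(\sigma)=0$, the inner integral vanishes identically, by continuity. Fix $(t_i,z_i)$ for $i\ge2$ and let $t_1\to0$. Then the measure $\prod_{i\ge2}p_{t_i/2}(x,z_i)\,\sigma(dx)$ is zero. Since $p_t>0$, we get $\sigma=0$. ∎

**Lemma 3.** *Let $\beta$ be a positive measure of finite energy with compact support in $\Omega$, and let $w\ge0$ be superharmonic in $\Omega$. If $K\beta\le w^k$ holds $\beta$-almost everywhere, it holds everywhere in $\Omega$.*

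*Proof.* Let $\tau_r(x)=\int_{B(x,r)}\log^k(1/|x-y|)\,\beta(dy)$. By (3), $\tau_r\to0$ $\beta$-almost everywhere as $r\to0$. Egorov's theorem gives an increasing sequence of compact sets $F$, exhausting the mass of $\beta$, on each of which this convergence is uniform and $K\beta\le w^k$. Let $\beta_F$ be the restriction of $\beta$ to $F$.

For any $x$, let $x'$ be a nearest point of $F$. Then $|x'-y|\le2|x-y|$ for all $y\in F$. So for small $r$, the contribution of $B(x,r)$ to $K\beta_F(x)$ is at most $C\tau_{2r}(x')$, which tends to zero uniformly in $x$. Hence $K\beta_F$ is continuous on $\overline\Omega$ and vanishes on $\partial\Omega$.

By Minkowski's inequality, the function
$$v(x)=K\beta_F(x)^{1/k}=\|G(x,\cdot)\|_{L^k(\beta_F)}$$
is subharmonic in $\Omega\setminus F$. So is $v-w$, whose upper limits on $F$ and on $\partial\Omega$ are nonpositive. The maximum principle gives $v\le w$. Let $F$ increase and use monotone convergence. ∎

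**Lemma 4.** *Let $\Lambda$ be regular. Let $w=1$, or $w=G(\cdot,y)$ with $y\in\Omega\setminus\Lambda$. There is a positive measure $\beta$ on $\Lambda$, of finite energy, with $K\beta=w^k$ on $\Lambda$ and $K\beta\le w^k$ in $\Omega$.*

*Proof.* Minimize $\mathcal E(\beta)-2\int w^k\,d\beta$ over positive measures on $\Lambda$. A minimizer exists, because $w$ is continuous on $\Lambda$ and $K$ has a positive lower bound on $\Lambda\times\Lambda$.

Adding a small measure with bounded density shows that $K\beta\ge w^k$ almost everywhere on $\Lambda$. By Lemma 1 this holds everywhere on $\Lambda$. Rescaling $\beta$ shows that $\int(K\beta-w^k)\,d\beta=0$. Thus $K\beta=w^k$ $\beta$-almost everywhere, and Lemma 3 gives $K\beta\le w^k$ in $\Omega$. ∎

Cooperativity enters through the next lemma.

**Lemma 5.** *Let $k\ge2$, and let $\mu$ be a finite positive measure on $\overline\Omega$ with $\mu(\Omega)>0$. Then $K\mu$ is subharmonic in $\Omega\setminus\operatorname{supp}\mu$ and is not constant on any disk in this set.*

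*Proof.* Away from the support we may differentiate under the integral:
$$\Delta K\mu(x)=k(k-1)\int_\Omega G(x,y)^{k-2}|\nabla_xG(x,y)|^2\,\mu(dy)\ge0 .$$
If this vanished on a disk, then $G(\cdot,y)$ would be constant on that disk for some $y\in\Omega$. By analyticity it would be constant on $\Omega\setminus\{y\}$, which is false. ∎

### A.3 The equilibrium layout: proof of Proposition 2

Apply Lemma 4 with $\Lambda=A$ and $w=1$, and set $\mu_A=\beta/|\beta|$. Its potential equals $1/|\beta|$ on $A$ and is at most $1/|\beta|$ everywhere. Every probability measure $\mu$ on $A$ of finite energy therefore satisfies $\mathcal E(\mu)=1/|\beta|+\mathcal E(\mu-\mu_A)$. By Lemma 2, $W=1/|\beta|$ and $\mu_A$ is the unique minimizer. For the rest of this section, $k\ge2$.

**Part (a).** By Lemma 5 and the strong maximum principle, $K\mu_A<W$ outside $\operatorname{supp}\mu_A$. Since $K\mu_A=W$ on $A$, the support is all of $A$.

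Part (a) holds for any regular set, and it has two consequences. The first says that a receptor outside such a set can be replaced by a smaller mass inside it.

**Lemma 6.** *Let $k\ge2$, let $\Lambda$ be regular and let $y\in\Omega\setminus\Lambda$. The measure $\beta$ of Lemma 4 for $w=G(\cdot,y)$ has mass $|\beta|<1$.*

*Proof.* Let $\mu_\Lambda$ be the equilibrium measure of $\Lambda$ and $W_\Lambda$ its energy. Then
$$W_\Lambda|\beta|=\int K\mu_\Lambda\,d\beta=\int K\beta\,d\mu_\Lambda=K\mu_\Lambda(y)<W_\Lambda .\qquad∎$$

**Lemma 7.** *Let $k\ge2$, and let $\mu$ be a probability measure on $\overline\Omega$ with $K\mu=c$ almost everywhere on $A$. Then $c\le W$, with equality only if $\mu=\mu_A$.*

*Proof.* By Lemma 1, $K\mu=c$ everywhere on $A$. Hence $c=\int K\mu\,d\mu_A=\int K\mu_A\,d\mu\le W$. If equality holds, $\mu$ is carried by $A$, by part (a). Then $\mathcal E(\mu)=W$, so $\mu=\mu_A$. ∎

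**Part (b).** Suppose $\mu_A$ has a bounded density in an open set $U\subset\Omega$ that meets $\partial A$. The gradient bound on $G$ shows that $K\mu_A$ is $C^1$ in $U$. Choose a small open disk in $U\setminus A$ whose boundary touches $A$ at a point $z\in U$. In this disk $K\mu_A$ is subharmonic and less than $W=K\mu_A(z)$. Hopf's lemma gives $\nabla K\mu_A(z)\ne0$. This is impossible, since $z$ is a global maximum.

**Part (c).** Let $\alpha=4|f'|^2(1-|f|^2)^{-2}dy$ be the hyperbolic area measure. Both $G$ and $\alpha$ are conformally invariant, so $K\alpha$ is constant. Its value is
$$C_k=\frac{8\pi}{(2\pi)^k}\int_0^1\frac{r\log^k(1/r)}{(1-r^2)^2}\,dr=\frac{8\pi}{(2\pi)^k}\sum_{j\ge1}\frac{j\,k!}{(2j)^{k+1}}=\frac{k!\,\zeta(k)}{(4\pi)^{k-1}} .$$

The potentials of finite positive measures on $A$ form a convex cone in $L^1(\nu)$. This cone is closed, by (4) and the positive lower bound for $K$ on $A\times A$. By Lemma 4 it contains $K(\cdot,y)$ for every $y\in\Omega\setminus A$. It therefore contains $\int_{\Omega\setminus A}K(\cdot,y)\,\alpha(dy)$, an integral that converges absolutely in $L^1(\nu)$. Write this function as $K\beta$, with $\beta\ge0$ carried by $A$.

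The measure $\mu=(W/C_k)(\alpha|_A+\beta)$ is carried by $A$, and $K\mu=W$ on $A$ by Lemma 1. Integration against $\mu_A$ shows that $|\mu|=1$. By Lemma 7, $\mu_A=\mu\ge(W/C_k)\,\alpha|_A$. ∎

### A.4 The minimizer of $\Phi_m$

Let $k\ge2$ and fix $m>0$. By (4), $\Phi_m$ is continuous, with values in $(0,\infty]$, on the compact set of probability measures on $\overline\Omega$. So it has a minimizer.

Put $\omega=\mu/\nu(K\mu)$. The problem becomes the convex problem of minimizing
$$1+\Phi_m=\nu\big((K\omega)^2\big)+\frac{|\omega|}m\qquad\text{over }\omega\ge0\text{ with }\nu(K\omega)=1.\tag{7}$$
Let $\omega$ be a minimizer, and set
$$c=\nu\big((K\omega)^2\big)+\frac{|\omega|}{2m},\qquad H(y)=\int K(x,y)\,\big(c-K\omega(x)\big)\,\nu(dx).$$
Differentiate (7) along $(\omega+t\delta_y)/(1+tK\nu(y))$ at $t=0^+$. This gives $H(y)\le1/(2m)$ for all $y\in\overline\Omega$. On the other hand, $\int H\,d\omega=|\omega|/(2m)$. Hence $\omega$ is carried by the set $\{H=1/(2m)\}$, which does not meet $\partial\Omega$.

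Let $F=\{x\in A:K\omega(x)\le c\}$, a compact set, and let $y\in\Omega\setminus F$. Cover $F$ by a finite union $\Lambda\subset\Omega$ of closed disks that misses $y$, and take $\beta$ from Lemma 6. The function $K(\cdot,y)-K\beta$ is nonnegative and vanishes on $F$, while $c-K\omega<0$ on $A\setminus F$. Therefore
$$H(y)-\int H\,d\beta=\int\big(K(\cdot,y)-K\beta\big)(c-K\omega)\,d\nu\le0 .$$
It follows that $H(y)\le|\beta|/(2m)<1/(2m)$. We conclude that
$$\operatorname{supp}\omega\subset F\subset A,\qquad\mathcal E(\omega)\le c|\omega|<\infty .$$

Let $\omega'$ be another minimizer. Strict convexity of (7) in $K\omega$ gives $K\omega=K\omega'$ almost everywhere on $A$, and hence everywhere on $A$ by Lemma 1. Both measures are carried by $A$ and have finite energy, so $\mathcal E(\omega-\omega')=0$. By Lemma 2, $\omega=\omega'$. Thus the minimizer $\mu_m$ is unique and is supported in $A$.

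### A.5 Proofs of Theorems 1 and 2

We first approximate measures by layouts of disjoint disks.

**Lemma 8.** *Let $\mu$ be a probability measure with compact support in $\Omega$. For small $\delta$ there is a layout $\mu'$ with $\|K\mu'-K\mu\|_{L^2(\nu)}\le C\delta$, where $C$ may depend on the support of $\mu$.*

*Proof.* Draw $n$ points independently from $\mu$. The mean square $L^2(\nu)$ error of their empirical potential is at most $C/n$. Fix a sample that achieves this bound.

Move the points, one at a time, to distinct sites of the lattice $3a\mathbb Z^2$. Each moves by at most $Cr_0$, since any disk of that radius contains at least $n$ sites. The receptors centered at these sites are disjoint, and they lie in $\Omega$ when $\delta$ is small.

For nearby points $y,y'$ in a compact subset of $\Omega$, the difference $K(\cdot,y)-K(\cdot,y')$ has $L^{3/2}(\nu)$ norm at most $C|y-y'|$, by the gradient bound. Its $L^3(\nu)$ norm is bounded. By interpolation, its $L^2(\nu)$ norm is at most $C|y-y'|^{1/2}$. The total error is at most $C(n^{-1/2}+r_0^{1/2})\le C\delta$. ∎

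**Proof of Theorem 2.** By Proposition 1, uniformly over layouts $\mu'$,
$$\langle I\rangle/m=\nu(K\mu')+o(1),\qquad\operatorname{Var}I/m^2=\operatorname{Var}_\nu(K\mu')+o(1).\tag{8}$$
Lemma 8 applied to $\mu_A$ therefore gives a reliable sequence. Conversely, let $\mu$ be a limit point of a reliable sequence. By (4) and (8), $K\mu$ equals a constant $c>0$ almost everywhere on $A$, and $c$ is the corresponding limit of $\langle I\rangle/m$.

(i) If $k=1$, then $\mu=-\Delta K\mu$ in $\Omega$ in the sense of distributions, so $\mu$ vanishes on the interior of $A$. If $k\ge2$, Lemma 5 shows that the interior of $A$ lies in $\operatorname{supp}\mu$. So does its closure, which is $A$.

(ii) Apply Lemma 7 to every limit point. For the converse implication, use (4) and (8).

(iii) We have $\nu(K\mu')=\int K\nu\,d\mu'$. Applying Lemma 8 to a point mass at a maximum of $K\nu$ shows that the supremum of $\langle I\rangle/m$ tends to $\max K\nu$. Also $W=\int K\nu\,d\mu_A\le\max K\nu$. If equality held, the continuous function $K\nu$ would equal $W$ on $\operatorname{supp}\mu_A=A$. Lemma 7 would then give $\nu=\mu_A$, contradicting Proposition 2(b). ∎

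**Proof of Theorem 1.** The current is either $0$ or at least $1$. Hence $\langle I^2\rangle\ge\langle I\rangle$, that is,
$$1+\mathrm{CV}^2\ge1/\langle I\rangle .\tag{9}$$

(i) Uniqueness and the inclusion of the support were proved in A.4. Let $m\to m_0$, and suppose a sequence of layouts converges to $\mu$. Then $\mathrm{CV}^2\to\Phi_{m_0}(\mu)$. This follows from Proposition 1 and (4), together with (9) when $\nu(K\mu)=0$. By Lemma 8, some sequence of layouts has $\mathrm{CV}^2\to\Phi_{m_0}(\mu_{m_0})$. Every limit point of an optimal sequence therefore minimizes $\Phi_{m_0}$, and so equals $\mu_{m_0}$.

(ii) We have $\Phi_{m_0}(\mu_{m_0})\le\Phi_{m_0}(\mu_A)=1/(m_0W)$. Thus $\nu(K\mu_{m_0})\ge W$ and $\operatorname{Var}_\nu(K\mu_{m_0})\to0$. By (4) and Lemma 7, $\mu_{m_0}\to\mu_A$. Every open disk centered in $A$ has positive $\mu_A$-measure, so it meets $\operatorname{supp}\mu_{m_0}$ for large $m_0$. Since $A$ is compact and contains these supports, they converge to $A$ in the Hausdorff distance.

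(iii) Since $m^2\delta\to0$, Proposition 1 gives, uniformly over layouts $\mu'$,
$$\operatorname{Var}I=m^2\operatorname{Var}_\nu(K\mu')+\langle I\rangle+o(1).\tag{10}$$
For the approximations of $\mu_A$ in Lemma 8, this yields $\mathrm{CV}^2=(1+o(1))/(mW)$.

Now take any sequence of layouts with $\mathrm{CV}^2\le(1+o(1))/(mW)$. By (9), $\liminf\langle I\rangle\ge1$. Then (10) gives
$$\mathrm{CV}^2\ge\frac{1-o(1)}{\langle I\rangle}.\tag{11}$$
Hence $\liminf\langle I\rangle/m\ge W$, and the sequence is reliable. By Theorem 2(ii), $\langle I\rangle/m\to W$ and the layouts converge to $\mu_A$. Finally, (11) gives $\mathrm{CV}^2\ge(1-o(1))/(mW)$. ∎

### A.6 Saturation and depletion: proof of Theorem 3

We have $b'>0$, $b''\le0$ and $g'\ge0$. Extend $b$ by $b(u)=u$ for $u<0$. The extension is $C^2$, because $q\ge2$.

Fix $\rho\neq0$ supported in $A$, and let $S$ be its support. For a source $s\ge0$ with $\sum_x s(x)\le\lambda$, the equation $Lu+\rho b(u)=s$ is the Euler equation of a strictly convex, coercive function. It therefore has a unique solution $u[s]$. By the implicit function theorem, this solution is $C^2$ in $s$ and continuous in $\rho$.

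Adding a nonnegative diagonal matrix to $L$ gives a matrix whose inverse has positive entries. Hence $0\le u[s]\le L^{-1}s$, and $u[s]>0$ when $s\ne0$. The maximum principle gives $L^{-1}(y,x)\le L^{-1}(y,y)$. Consequently $u[s]\le u_*$ on $A$.

**Convexity in the source.** Put $\Psi(s)=\sum_y\rho(y)g(u[s](y))$, so that $I_\rho(x)=\Psi(\lambda\mathbf 1_x)>0$. Differentiating twice along a segment of sources gives
$$(L+\rho b'(u))\,u''=-\rho\,b''(u)\,(u')^2\ge0 .$$
So $u''\ge0$, and
$$\Psi''=\sum_y\rho\,\big(g''(u)(u')^2+g'(u)u''\big)\ge0 .$$
Thus $\Psi$ is convex. Since $g''>0$ on $(0,u_*)$, $\Psi$ can be constant on a segment only if the restriction of $u[s]$ to $S$ is constant along that segment.

**A strict maximum principle.** We claim that $I_\rho$ attains its maximum over $V$ only on $S$. Suppose that $x\notin S$ is a maximizer. For $x'\ne x$, put $P(x,x')=-L(x,x')/L(x,x)$, and let $\bar s=\lambda\sum_{x'\ne x}P(x,x')\mathbf 1_{x'}$. Since $\rho(x)=0$, substitution in (2) shows that
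$$u_x=u[\bar s]+\frac{\lambda}{L(x,x)}\mathbf 1_x .$$
The weights $P(x,x')$ sum to at most $1$, and $\Psi(0)=0$. Convexity therefore gives
$$I_\rho(x)=\Psi(\bar s)\le\sum_{x'\neq x}P(x,x')I_\rho(x')\le I_\rho(x).$$
Equality holds throughout. So $x$ has no leak, all its neighbors are maximizers, and $\Psi$ is constant on the convex hull of their sources. It follows that $u_{x'}=u_x$ on $S$ for every neighbor $x'$.

Repeat this argument throughout the component $U$ of $V\setminus S$ that contains $x$. No compartment of $U$ has a leak. Since there is no bottleneck, $U$ has two distinct neighbors $y,y'\in S$, and $v=u_y-u_{y'}$ vanishes on $S$. By (2), $Lv=\lambda(\mathbf 1_y-\mathbf 1_{y'})$. Then $v\cdot Lv=0$, so $v=0$. This contradicts $Lv\neq0$ and proves the claim.

In particular, if $I_\rho$ is constant on $A$, then $S=A$.

**Existence.** On the simplex of distributions $\rho$ on $A$ with mass $T$, put
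$$\bar I=\frac1T\sum_x\rho(x)I_\rho(x),\qquad\varphi(x)=\max(\bar I-I_\rho(x),0)\quad(x\in A).$$
By Brouwer's theorem, the map $\rho\mapsto T(\rho+\varphi)/(T+\sum\varphi)$ has a fixed point. There, $T\varphi=\rho\sum\varphi$. If $\sum\varphi>0$, then $I_\rho<\bar I$ on all of $S$, which contradicts the definition of $\bar I$. So $I_\rho\ge\bar I$ on $A$, and consequently $I_\rho=\bar I$ on $S$. The strict maximum principle gives $I_\rho<\bar I$ outside $S$. Hence $S=A$, and $I_\rho$ is constant on $A$.

**Sharpness.** Take $A=V=\{0,1,2\}$ and $\lambda=u_0$. Join compartment $0$ to compartments $1$ and $2$ with exchange rate $1/\tau$, and give each of $1$ and $2$ the leak rate $1/2$. There is no bottleneck. As $\tau\to0$, all entries of $L^{-1}$ tend to $1$. Fix $\tau$ so small that $g$ is strictly increasing and strictly concave on an interval containing all entries of $\lambda L^{-1}$. Then for each $y$,
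$$g(\lambda L^{-1}(0,y))>\tfrac12g(\lambda L^{-1}(1,y))+\tfrac12g(\lambda L^{-1}(2,y)).$$
For $y=0$ this follows from monotonicity. For $y=1,2$ it follows from concavity, since the argument on the left is the mean of the two distinct arguments on the right.

As $T\to0$, we have $u_x=\lambda L^{-1}\mathbf 1_x+O(T)$, uniformly over $\rho$ of mass $T$. For small $T$, every such $\rho$ therefore satisfies $I_\rho(0)>\frac12(I_\rho(1)+I_\rho(2))$. ∎
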